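\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,hyperref}
\floatstyle{boxed}
\newfloat{Algorithm}{th}{loa}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cK}{\mathcal K}
\newcommand{\cV}{\mathcal V}
\newcommand{\cG}{\mathcal G}
\newcommand{\cC}{\mathcal C}
\DeclareMathOperator{\acc}{acc}
\DeclareMathOperator{\Ent}{Ent}

\title{Optimal Fusion of Black-Box Estimators\\ for Exchangeable Data Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The AMP--BP algorithm for the contextual stochastic block model (CSBM) joins a solver for the graph to a solver for the features. Its conjectured optimality rests on the expectation that optimal solvers for conditionally independent data stay optimal when joined. We study this principle for arbitrary exchangeable data sources that are independent given $N$ i.i.d.\ node labels, a positive fraction of which are revealed.
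We give an algorithm that joins the solvers as black boxes, with a bounded number of calls. If each solver has a limiting performance under independent side information, the algorithm follows a state evolution; no tree structure, Gaussianity or Lipschitz property is needed.
If each solver is optimal for its own source and a nondegeneracy condition holds, then for every fixed $T$ the algorithm attains the best asymptotic accuracy of all $T$-round methods in which the sources exchange $o(\log N)$ bits per node, whatever their computing power. The order $\log N$ is sharp.
If moreover the state evolution is continuous and monotone, with a single fixed point at the given and at all larger fractions of revealed labels, the algorithm is Bayes-optimal. We verify these hypotheses for the balanced two-group CSBM.
\end{abstract}

\section{Introduction}

We consider the classification of $N$ nodes from several data sets of different kinds that depend on the same hidden labels. The standard example is the contextual stochastic block model (CSBM) \cite{DSMM}, in which one data set is a sparse graph and the other is a matrix of high-dimensional features. Belief propagation (BP) is the natural algorithm for the graph and approximate message passing (AMP) for the features. Duranthon and Zdeborov\'a \cite{DZ} join the two into AMP--BP for the semi-supervised problem, conjecture that it is optimal, and use it as a benchmark for graph neural networks (GNNs).

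Our motivation is the reason they give for the conjecture. Each algorithm is optimal for its own part, and the parts are independent given the labels. Optimality should therefore survive the concatenation, at least when there is no first-order phase transition. This argument mentions neither graphs nor Gaussian matrices. If it is right, inference from several kinds of data reduces to inference from one kind at a time.

Three questions have to be answered. Can two solvers be joined without looking inside them? Is an exchange of node-wise beliefs the best way to join them, or could a trained architecture find better messages? And when is the result Bayes-optimal?

We address these questions for arbitrary exchangeable, conditionally independent sources, with a positive fraction of revealed labels.
\begin{itemize}
\item We give a fusion algorithm that uses the solvers only through their inputs and outputs. If each solver has a transfer map, which describes its performance alone under independent side information, the algorithm follows the recursion obtained by composing these maps (Theorem~\ref{thm:se}).
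\item If the transfer maps are optimal and nondegenerate, the $T$-th iterate of the recursion gives the exact optimal accuracy of $T$-round protocols with $o(N\log N)$ bits of communication, for every fixed $T$ (Theorem~\ref{thm:lb}). With no assumption on transfer maps, posting posterior marginals is still optimal among such protocols, given an arbitrarily small fraction of additional labels (Theorem~\ref{thm:free}).
\item If the maps are also continuous and monotone, and the fixed point is unique at the given and all larger label fractions, the algorithm is Bayes-optimal (Theorem~\ref{thm:bayes}). Without uniqueness the principle can fail, and then no such protocol repairs it.
\end{itemize}

\paragraph{Related work}
The detection threshold of the CSBM was established in \cite{DSMM,LS}, and for several graphs in \cite{GHL}. Exchanging extrinsic beliefs is the turbo principle \cite{BGT}, and transfer maps generalize the EXIT functions of \cite{tB}. Rigorous analyses of such exchanges use the inner structure of the parts. Density evolution needs a locally tree-like factor graph \cite{RU}. The state evolution of \cite{BM,BMN} and its modular form \cite{GB} need Gaussian matrices and regular nonlinearities; see \cite{NLSS} for a recent use of AMP in multimodal learning. Reeves \cite{Re} postulates a composition rule for orthogonally invariant matrices. Message passing is known to be optimal among first-order methods on Gaussian data \cite{CMW} and among local classifiers in the low-dimensional CSBM \cite{BFJ}. Our lower bounds restrict only the interface between the sources, and hold for any computation inside a source.

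We borrow several tools. Our conditioning on a permutation is modeled on Bolthausen's Gaussian conditioning \cite{Bo}; a linear analogue of its conclusion is the freeness over the diagonal of permutation-invariant matrices \cite{ACDGM}. We also use cross-fitting \cite{Ch}, the revealing of a few labels to remove correlations \cite{Mo}, and the comparison of internal and external information in protocols \cite{BBCR}. Theorem~\ref{thm:bayes} ends with an area argument in the manner of \cite{MMRU,DAM}. The main new ingredients are a correction of the messages on revealed nodes, which makes black boxes analyzable, and an entropy inequality for short messages (Lemma~\ref{lem:comp}).

\section{Setup}

\subsection{Exchangeable data sources}
The labels $u_1,\dots,u_N$ are i.i.d., with a law $p$ of full support on a set $\mathcal X$ of $r\ge2$ groups. A \emph{source} is a random variable $Y$ in a standard Borel space on which permutations $\tau$ of the nodes act, such that $(\tau u,\tau Y)$ has the law of $(u,Y)$. We then call $(u,Y)$ exchangeable.

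We observe $k\ge 2$ sources $Y^1,\dots,Y^k$ that are independent given $u$. We also observe the labels on a set $\Xi$ that contains each node independently with probability $\rho\in(0,1)$. The other nodes are the test nodes. The quantities $p,k,\rho$ are fixed and $N\to\infty$. The \emph{accuracy} of an estimator is the expected number of correctly classified test nodes divided by $(1-\rho)N$.

In the balanced CSBM, $p$ is uniform on $\{\pm1\}$ and there are two sources. The graph has independent edges with probabilities $(d+\lambda\sqrt d\,u_iu_j)/N$. The features are $B=\sqrt{\mu/N}\,vu^{\mathsf T}+\text{noise}\in\mathbb R^{P\times N}$, where $v$ and the noise are standard Gaussian and $N/P\to\alpha\in(0,\infty)$. Hypergraphs, geometric block models and non-Gaussian features are sources too.

\subsection{Channels}
A \emph{channel} is a noisy observation of one label $x\sim p$. We identify it with the law of the posterior $q$ of $x$. This is a probability measure with mean $p$ on the simplex $\Delta$ of laws on $\mathcal X$. These measures form a compact metrizable space $\cM$. We write:
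\begin{itemize}
\item $\bot$ for the useless channel, $\top$ for the perfect one, and $\xi_s=s\top+(1-s)\bot$;
\item $a*b$ for the channel that observes $x$ through $a$ and $b$ independently;
\item $a\preceq b$ if $a$ can be simulated from $b$; this is the convex order, and it is closed;
\item $h(a)$ for the entropy of $x$ given the output, and $\acc(a)=\int\max_xq(x)\,a(\mathrm dq)$.
\end{itemize}
The maps $*$, $h$ and $\acc$ are continuous. If $A$ and $B$ are independent given $(u,C)$, then
\begin{equation}\label{eq:ci}
I(u;A\mid B,C)\le I(u;A\mid C).
\end{equation}
In particular, for $a\preceq a'$ and $b\preceq b'$,
\begin{equation}\label{eq:sub}
h(a*b)-h(a*b')\ge h(a'*b)-h(a'*b').
\end{equation}

A channel is \emph{nondegenerate} if it gives positive mass to the interior of $\Delta$. For two groups this excludes only $\top$. Products of nondegenerate channels are nondegenerate. If $c$ is nondegenerate, then
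\begin{equation}\label{eq:cancel}
a\preceq b\ \text{ and }\ h(c*a)=h(c*b)\quad\Longrightarrow\quad a=b.
\end{equation}
Indeed, the posteriors under $c*a$ and $c*b$ then agree almost surely, and one can divide both by an interior output of $c$.

Let $Z_c\in\Delta^N$ be the result of passing all labels through $c$ independently, and put
\[
H_j(c)=\tfrac1N H(u\mid Y^j,Z_c).
\]
Changing the channel at a single node from $c$ to $c'$ lowers the conditional entropy of $u$ by $\E[I(m;c')-I(m;c)]$. Here $m$ is the posterior of that label given the other observations, and $I(m;c)$ is the mutual information of $c$ with input law $m$. This holds for any prior law of $u$. Since $I$ is continuous on $\Delta\times\cM$, the functions $H_j$ are equicontinuous, uniformly in $N$ and in the prior.

\subsection{Modules and transfer maps}
A \emph{module} for source $j$ is any randomized map that takes $Y^j$ and priors $q_1,\dots,q_N\in\Delta$ and returns beliefs $e_1,\dots,e_N\in\Delta$. It may be BP, AMP, a Markov chain or a neural network. We always call it after a random renumbering of the nodes. Node $i$ is \emph{masked} if $q_i=p$.

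\begin{definition}\label{def:tr}
A map $\Psi_j$ from a set of channels to $\cM$ is a \emph{transfer map} for source $j$ if, for every $c$ in its domain and every $\epsilon>0$, there are a module and a neighborhood $U$ of $c$ with the following property. Let $c'\in U$ be finitely supported with an atom at $p$, and give the module the priors $Z_{c'}$. Then, with probability tending to one, the empirical law of $(u_i,e_i)$ over the masked nodes is within Prokhorov distance $\epsilon$ of the law of $(x,q)$ under $\Psi_j(c)$.

The transfer map is \emph{optimal at $c$} if
\begin{equation}\label{eq:opt}
\lim_{s\downarrow0}\liminf_{N\to\infty}H(u_1\mid Y^j,Z_{\xi_s*c})\ge h(c*\Psi_j(c)).
\end{equation}
\end{definition}

Both notions concern one source at a time. The first is what density evolution or state evolution provides. The second says that the Bayes estimator for that source does no better than the modules, even with a few more labels.

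\section{The fusion algorithm}

Suppose that the messages received by a module behaved like independent side information. Their quality would then evolve according to
\begin{equation}\label{eq:se}
a_j^0=\bot,\qquad c_j^t=\xi_\rho*a_{-j}^t,\qquad a_j^{t+1}=\Psi_j(c_j^t).
\end{equation}
Here $a_{-j}$ is the product of the $a_l$ with $l\ne j$, and $a_*$ will denote the product of all of them.

There are two obstacles. First, a module's output at a node must not contain its input at that node. We ensure this by masking: the nodes are split into folds, and the outputs on a fold are computed with that fold masked. This replaces the Onsager term of AMP and the non-backtracking rule of BP.

Second, masking makes the inputs only approximately independent, and a black box can react arbitrarily to a small error. We use a few revealed nodes to remove the error. On these nodes the algorithm knows the label. It can therefore measure the unwanted dependence to within $O(N^{-1/2})$, and replace their messages by artificial ones that cancel it. The input of each module then becomes contiguous to independent side information, so every guarantee that holds for the module with high probability carries over. The procedure is Algorithm~\ref{algo}.

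\begin{Algorithm}
\textbf{Parameters:} integers $T,L$; small $\delta,\gamma>0$; finite partitions $\cK_1,\dots,\cK_T$ of $\Delta$; one module for each source and round.

\textbf{Initialization:} write $\Xi$ as a union of independent random sets $\Xi_0$ and $R^{j,t}$ ($j\le k$, $t\le T$). They contain each node with probabilities $\rho_0$ and $\delta$, where $1-\rho=(1-\rho_0)(1-\delta)^{kT}$. Let $o_i=u_i$ on $\Xi_0$ and $o_i={?}$ elsewhere. Each source assigns every node to one of $L$ folds at random, once for all rounds. Let $E_i^{j,0}$ be a constant symbol.

\textbf{For $t=1,\dots,T$, and for all sources $j$ in parallel:}
\begin{enumerate}
\item \emph{Collect.} Let $w_i=(E_i^{l,t-1})_{l\ne j}$, with values in a finite set $\cZ$. Put $f_i=(u_i,o_i,z_i^{j,<t})$ and $g_i=(f_i,E_i^{j,<t})$. Both are known on $R=R^{j,t}$.
\item \emph{Estimate.} Let $\hat w(\cdot|f)$ and $\hat w(\cdot|g)$ be the empirical conditional laws of $w_i$ on $R$. Round $(1-\delta)\hat w(\cdot|f)+\delta/|\cZ|$ to a fixed finite $\gamma$-net of positive probability vectors, and call the result $\kappa^t(\cdot|f)$. Put
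\[
\zeta(z|g)=\big[\kappa^t(z|f)-(1-\delta)\hat w(z|g)\big]/\delta .
\]
If an estimate is undefined or some $\zeta(z|g)<1/(2|\cZ|)$, the step \emph{fails}; then take $\kappa^t$ and $\zeta$ uniform.
\item \emph{Correct.} Set $z_i^{j,t}=w_i$ for $i\notin R$. For $i\in R$, draw $z_i^{j,t}\sim\zeta(\cdot|g_i)$ independently.
\item \emph{Calibrate.} Let $q_i$ be the posterior of $u_i$ given $(o_i,z_i^{j,t})$, computed as if $z_i^{j,1},\dots,z_i^{j,t}$ had been drawn from the kernels $\kappa^1,\dots,\kappa^t$.
\item \emph{Call.} For each fold $F$, call the module with $q_i$ replaced by $p$ on $F$. For $i\in F$, let $E_i^{j,t}$ be the cell of $\cK_t$ that contains $e_i$, replaced with probability $\delta$ by a uniform cell.
\end{enumerate}
\textbf{Output:} $\hat u_i(x)\propto p(x)\prod_j\hat P_j(E_i^{j,T}|x)$, where $\hat P_j$ is the empirical conditional law on $\Xi_0$.
\caption{\label{algo}\emph{The fusion algorithm.} Only values of $f,g$ with $o\in\{u,?\}$ are considered.}
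\end{Algorithm}

\begin{theorem}[State evolution for black boxes]\label{thm:se}
Let $\Psi_1,\dots,\Psi_k$ be transfer maps for which \eqref{eq:se} is defined up to time $T$. For every $\epsilon>0$, the parameters of Algorithm~\ref{algo} can be chosen independently of $N$ so that the following holds with probability tending to one. The empirical law of $(u_i,\hat u_i)$ over the test nodes is within $\epsilon$ of the law of $(x,q)$ under $a_*^T$.
\end{theorem}

The proof is in appendix~\ref{app:se}. The algorithm makes $kTL$ calls to the modules and $O(N)$ further operations, and the sources exchange $O(N)$ bits. It never reads the sources itself.

\section{Comparison against other algorithms}

\subsection{Architectures with limited communication}
In a \emph{$T$-round protocol}, party $j$ holds $Y^j$ and all parties know the revealed labels. In each round, every party posts a message that depends on its data and on the earlier rounds. The prediction is a function of the messages and the revealed labels. Computation and randomness are unrestricted, and messages need not be attached to nodes.

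Algorithm~\ref{algo} is such a protocol. So is a GNN of bounded width and precision that reads the features through a node-wise layer and is trained by a bounded number of gradient steps, such as GPR-GNN \cite{GPR}. One party holds the features and that layer, and posts activations. The other holds the graph and the rest of the network, and posts gradients.

\begin{theorem}[Optimality round by round]\label{thm:lb}
Fix $T$. Suppose that, for all $j$ and all $t<T$, the channel $c_j^t$ is nondegenerate and the transfer map $\Psi_j$ is optimal at $c_j^t$. Then every $T$-round protocol with $o(N\log N)$ bits of communication has accuracy at most $\acc(a_*^T)+o(1)$.
\end{theorem}

By Theorem~\ref{thm:se}, this bound is attained up to any $\epsilon$ with $O(N)$ bits. The key step is the following inequality. We write $\Lambda_s$ for the labels of a fresh random set that contains each node with probability $s$.

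\begin{lemma}\label{lem:comp}
Let $(u,V)$ be exchangeable, and let $M$ be any finitely valued random variable on the same probability space. For $s\in(0,1]$ and $\ell=\lfloor\log N/(2\log r)\rfloor$,
\[
H(u\mid M)\ge\frac1sI(u;\Lambda_s\mid V)-\Big(1+\frac1s\Big)I(u;M\mid V)-\frac{H(M)}{\ell}-o(N),
\]
where the last term depends only on $N,r,s$. Moreover $\frac1sI(u;\Lambda_s\mid V)\ge\sum_iH(u_i\mid V,\Lambda_s)$.
\end{lemma}

Suppose that $M$ is a summary of $V$ in $o(N\log N)$ bits. The lemma says that $M$ is worth no more than a list of posterior marginals: it cannot convey the correlations between labels. This gives a version of Theorem~\ref{thm:lb} for all sources. It concerns the classical dialogue in which the parties announce their posteriors \cite{GP}.

\begin{theorem}[Arbitrary sources]\label{thm:free}
Fix $T$ and $\epsilon>0$. For any exchangeable, conditionally independent sources there is a $T$-round protocol with the following properties.
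\begin{enumerate}
\item It uses additional labels, revealed at random at a total rate of at most $\epsilon$.
\item Every message is the list of the sender's current posterior marginals, each rounded to a number of bits that depends only on $T,\epsilon,k,r$.
\item No $T$-round protocol with $o(N\log N)$ bits and no additional labels exceeds its accuracy by more than $\epsilon+o(1)$.
\end{enumerate}
\end{theorem}

These results are proved in appendix~\ref{app:lb}.

\paragraph{The order $N\log N$ is sharp}
Take uniform binary labels and $3\mid N$. Let each source be a uniformly random partition of the nodes into triples, together with the parity of each triple, as in Gallager's codes \cite{Ga}. Exact marginals are computed triple by triple. They give a continuous optimal transfer map with $\Psi_j(\xi_y)=\xi_{y^2}$.

Let $\rho=1/(4k)$. Since $\rho+(k-1)(2\rho)^2\le2\rho$, induction gives $c_j^t\preceq\xi_{2\rho}$. By Theorem~\ref{thm:lb}, every protocol with a fixed number of rounds and $o(N\log N)$ bits has accuracy at most $\frac12+\frac1{8k}+o(1)$.

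With $O(N\log N)$ bits, however, the parties can post all their data in one round. A set of $yN$ nodes meets every triple of a random partition in an even number of nodes with probability at most $(N+1)\big(\frac{1+(1-2y)^3}2\big)^{N/3}$. For large $k$, a union bound shows that with high probability every labeling with the observed parities agrees with $u$ on $99\%$ of the nodes. Thus optimality can be lost under concatenation, although every part is solved exactly.

\subsection{Bayes-optimal performance}
For two balanced groups, a channel is \emph{symmetric} if $q(+)-q(-)$ has an even law. Let $\cC$ be the set of all channels or, for two balanced groups, the set of symmetric channels.

\begin{theorem}[Optimality is preserved]\label{thm:bayes}
Suppose that, on $\{\xi_\rho*b:b\in\cC\}$, each $\Psi_j$ is an optimal, continuous and monotone transfer map with nondegenerate values in $\cC$. Suppose also that, for every $\varrho\in[\rho,1)$, the equations $a_j=\Psi_j(\xi_\varrho*a_{-j})$ have only one solution in $\cC^k$. Then, for every $\epsilon>0$, the parameters of Algorithm~\ref{algo} can be chosen so that
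\[
\limsup_{N\to\infty}\ \E\,\frac1N\sum_{i\notin\Xi}\big\|\hat u_i-\mathbb P(u_i=\cdot\mid Y^1,\dots,Y^k,\Xi,u_\Xi)\big\|_1\le\epsilon .
\]
\end{theorem}

The proof is in appendix~\ref{app:bayes}. Uniqueness means that the informed and the uninformed starts of \eqref{eq:se} have the same limit. This is the test for first-order transitions that \cite{DZ} carries out numerically.

\subsection{The balanced CSBM}
\begin{corollary}\label{cor}
Consider the balanced two-group CSBM with $|\lambda|<\sqrt d$, $\mu>0$ and $\rho\in(0,1)$, or any finite collection of such graphs and feature matrices that are independent given the labels. With BP and AMP as modules, the hypotheses of Theorems~\ref{thm:se}, \ref{thm:lb} and~\ref{thm:bayes} hold, for the transfer maps \eqref{eq:graph} and \eqref{eq:feat}.
\end{corollary}

The proof is in appendix~\ref{app:csbm}. The corollary refines the benchmark of \cite{DZ} into a sequence: $\acc(a_*^T)$ is the best accuracy after $T$ exchanges between graph and features, and it converges to the Bayes accuracy. Note that Algorithm~\ref{algo} runs each module for many steps between exchanges. We do not analyze the step-by-step schedule of AMP--BP.

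\section{Conclusion}
For exchangeable, conditionally independent sources with some revealed labels, solvers can be designed separately and joined as black boxes. Under the hypotheses above, this is optimal at every fixed number of rounds among methods with $o(\log N)$ bits per node, and it is Bayes-optimal when the fixed point stays unique as labels are added.

Our constants are large and we have not optimized them. Two questions remain open. One is whether Theorem~\ref{thm:lb} holds for arbitrarily many rounds when the limit of \eqref{eq:se} is stable. The other is how to replace the correction step when no labels are revealed.

\begin{thebibliography}{99}\small
\bibitem{ACDGM} B. Au, G. C\'ebron, A. Dahlqvist, F. Gabriel, C. Male. Freeness over the diagonal for large random matrices. \emph{Ann. Probab.}, 2021.
\bibitem{BBCR} B. Barak, M. Braverman, X. Chen, A. Rao. How to compress interactive communication. \emph{STOC}, 2010.
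\bibitem{BFJ} A. Baranwal, K. Fountoulakis, A. Jagannath. Optimality of message-passing architectures for sparse graphs. \emph{NeurIPS}, 2023.
\bibitem{BM} M. Bayati, A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. \emph{IEEE Trans. Inf. Theory}, 2011.
\bibitem{BGT} C. Berrou, A. Glavieux, P. Thitimajshima. Near Shannon limit error-correcting coding and decoding: turbo-codes. \emph{ICC}, 1993.
\bibitem{BMN} R. Berthier, A. Montanari, P.-M. Nguyen. State evolution for approximate message passing with non-separable functions. \emph{Inf. Inference}, 2020.
\bibitem{Bo} E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Commun. Math. Phys.}, 2014.
\bibitem{tB} S. ten Brink. Convergence behavior of iteratively decoded parallel concatenated codes. \emph{IEEE Trans. Commun.}, 2001.
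\bibitem{CMW} M. Celentano, A. Montanari, Y. Wu. The estimation error of general first order methods. \emph{COLT}, 2020.
\bibitem{Ch} V. Chernozhukov et al. Double/debiased machine learning for treatment and structural parameters. \emph{Econom. J.}, 2018.
\bibitem{GPR} E. Chien, J. Peng, P. Li, O. Milenkovic. Adaptive universal generalized PageRank graph neural network. \emph{ICLR}, 2021.
\bibitem{DAM} Y. Deshpande, E. Abbe, A. Montanari. Asymptotic mutual information for the two-groups stochastic block model. arXiv:1507.08685.
\bibitem{DSMM} Y. Deshpande, S. Sen, A. Montanari, E. Mossel. Contextual stochastic block models. \emph{NeurIPS}, 2018.
\bibitem{DZ} O. Duranthon, L. Zdeborov\'a. Optimal inference in contextual stochastic block models. arXiv:2306.07948.
\bibitem{EKPS} W. Evans, C. Kenyon, Y. Peres, L. Schulman. Broadcasting on trees and the Ising model. \emph{Ann. Appl. Probab.}, 2000.
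\bibitem{Ga} R. Gallager. \emph{Low-Density Parity-Check Codes}. MIT Press, 1963.
\bibitem{GP} J. Geanakoplos, H. Polemarchakis. We can't disagree forever. \emph{J. Econ. Theory}, 1982.
\bibitem{GB} C. Gerbelot, R. Berthier. Graph-based approximate message passing iterations. arXiv:2109.11905.
\bibitem{GHL} S. Gong, D. Huang, Z. Li. Fundamental limits of community detection in contextual multi-layer stochastic block models. arXiv:2602.08173.
\bibitem{LS} C. Lu, S. Sen. Contextual stochastic block model: sharp thresholds and contiguity. \emph{JMLR}, 2023.
\bibitem{Ma} K. Marton. A simple proof of the blowing-up lemma. \emph{IEEE Trans. Inf. Theory}, 1986.
\bibitem{MMRU} C. M\'easson, A. Montanari, T. Richardson, R. Urbanke. The generalized area theorem and some of its consequences. arXiv:cs/0511039.
\bibitem{Mo} A. Montanari. Estimating random variables from random sparse observations. \emph{Eur. Trans. Telecommun.}, 2008.
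\bibitem{NLSS} S. Nandy, S. Lahiry, P. Sur, S. Sen. DAIF: a data-driven intermediate fusion framework for multimodal supervised learning via approximate message passing. arXiv:2608.02769.
\bibitem{Re} G. Reeves. Additivity of information in multilayer networks via additive Gaussian noise transforms. arXiv:1710.04580.
\bibitem{RU} T. Richardson, R. Urbanke. \emph{Modern Coding Theory}. Cambridge University Press, 2008.
\bibitem{YP} Q. Yu, Y. Polyanskiy. Ising model on locally tree-like graphs: uniqueness of solutions to cavity equations. arXiv:2211.15242.
\end{thebibliography}

\appendix

\section{Derivation of the state evolution}\label{app:se}

The \emph{type} of an array indexed by the nodes is its empirical law.

\subsection{Conditioning on the numberings}
Let source $j$ work in its own numbering of the nodes, given by an independent uniform permutation $\tau_j$. By exchangeability, we can generate its data in that numbering, from the labels $\tau_ju$.

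The \emph{record} $\cV_j$ of source $j$ consists of its labels, data, folds, coins and kernels, and of the arrays $o,z^j,E^j$ produced so far, all in its own numbering. The \emph{global record} $\cG$ consists of $u,o$ and of the sets $R$ and arrays $z,E$ used so far, in the original numbering.

The joint density of the records and the permutations depends on $\tau_j$ only through the condition that $\tau_j$ matches the two copies of $(u,o,z^j,E^j)$. Hence, at every stage:
\begin{itemize}
\item[(U)] given $\cG,\cV_1,\dots,\cV_k$, the $\tau_j$ are independent, and each is uniform among the matching permutations.
\end{itemize}

For a sequence of kernels $\kappa=(\kappa^1,\dots,\kappa^t)$, let $Q_\kappa$ be the \emph{ideal law} of $\cV_j$. Under $Q_\kappa$, the rows $(o_i,z_i^{j,\le t})$ are drawn from $\xi_{\rho_0}$ and $\kappa$, independently given the labels, data and coins. Steps 4 and 5 are unchanged. The number of possible $\kappa$ is finite and does not depend on $N$.

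We call a law of $(u,o,(z^{j,\le t},E^{j,\le t})_j)$ at one node \emph{decoupled} if two conditions hold. The variables $o,E^{1,\le t},\dots,E^{k,\le t}$ are independent given $u$. Each $z^{j,s}$ equals $(E^{l,s-1})_{l\ne j}$, independently replaced by a uniform symbol with probability $\delta$.

\begin{lemma}\label{lem:contig}
Fix $T,L,\delta$, the partitions, arbitrary modules, and $\eta>0$. If $\gamma$ is small enough, the following holds for all $t\le T$.
\begin{enumerate}
\item[(a)] With probability tending to one, no step up to round $t$ fails, and the type of $(u,o,(z^{j,\le t},E^{j,\le t})_j)$ is within $\eta$ in total variation of a decoupled law.
\item[(b)] For every $\eta'>0$ there are a constant $C$ and an event $\mathcal A$, of probability at least $1-\eta'$ for large $N$, such that for all $j$ and $\kappa$ the record after round $t$ satisfies
\[
\mathbb P(\cV_j\in\cdot\,,\ \mathcal A,\ \text{source $j$ selects }\kappa)\le C\,Q_\kappa .
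\]
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $t$, and prove (a) with an error $o_\gamma(1)$ that vanishes with $\gamma$. The case $t=0$ is the law of large numbers. Assume both claims for $t-1$.

\emph{No failure.} A \emph{class} is the set of nodes with a given value of $g_i$. Every symbol $z$ or $E$ is produced by the random replacements with probability bounded below. So, with high probability, every class has size $n_g\ge c_0N$, where $c_0>0$ does not depend on $\gamma$.

The set $R$ is independent of the past. Hence the estimates $\hat w$ differ by $O_P(N^{-1/2})$ from the conditional frequencies over all nodes. Under a decoupled law, $(o,z^{j,<t},w)$ is independent of $E^{j,<t}$ given $u$. Therefore $\hat w(z|g)-\hat w(z|f)=o_\gamma(1)$, and $\zeta$ is within $o_\gamma(1)$ of uniform. For small $\gamma$ the step does not fail. By the law of large numbers, the new arrays $z^{j,t}$ have the joint type required in (a).

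\emph{Contiguity.} Let $n_{g,z}$ count the nodes of class $g$ with $z_i^{j,t}=z$. By the definition of $\zeta$,
\begin{equation}\label{eq:counts}
n_{g,z}=(1-\delta)n_g\hat w(z|g)+\delta n_g\zeta(z|g)+O_P(\sqrt N)=n_g\kappa^t(z|f)+O_P(\sqrt N).
\end{equation}
Let $\mathcal A_t$ be the event that the step does not fail, that every class has at least $\delta c_0N/2$ nodes in $R$, and that the errors in \eqref{eq:counts} are at most $K\sqrt N$. Its probability tends to one as $N\to\infty$ and then $K\to\infty$.

Let $D$ be the number of classes times $|\cZ|-1$. Given the past and $R$, the counts on $R$ are independent multinomials whose cell probabilities are at least $1/(2|\cZ|)$. So any given table $(n_{g,z})$ occurs together with $\mathcal A_t$ with conditional probability at most $C'N^{-D/2}$.

Under $Q_\kappa$, given the earlier record, the table consists of independent multinomials with means $n_g\kappa^t(z|f)$. By Stirling's formula, every table allowed by $\mathcal A_t$ has probability at least $c_KN^{-D/2}$.

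Under both laws, given the table and the past, the array $z^{j,t}$ in the numbering of source $j$ is uniform among the arrays with that table. For the true law this follows from (U). So on $\mathcal A_t$ the new input multiplies the likelihood ratio by at most $C'/c_K$. The outputs are then computed in the same way under both laws. This proves (b).

\emph{The new outputs.} Under $Q_\kappa$, the rows $(o_i,z_i^{j,\le t})$ of a fold are not used to compute any output on that fold. Given the labels, they are therefore independent of these outputs and of each other. By the law of large numbers, $E^{j,\le t}$ is independent of $(o,z^{j,\le t})$ given $u$ in the type, up to $o_P(1)$. By (b), the same holds under the true law.

By (U), the arrays $E^{j,t}$ are placed in the original numbering independently over $j$. Each is placed uniformly within the sets of nodes that share a value of $(u,o,z^{j,\le t},E^{j,<t})$. Apply the law of large numbers for sampling without replacement. Up to $o_P(1)$, the new type is the old one times the product over $j$ of the empirical laws of $E^{j,t}$ given $(u,E^{j,<t})$. This operation preserves decoupled laws, which proves (a).
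\end{proof}

\subsection{Proof of Theorem~\ref{thm:se}}
Let $\hat a_j^t\in\cM$ be the channel from $u_i$ to $E_i^{j,t}$ defined by their type. We show that, with high probability, $\hat a_j^t$ lies in any prescribed neighborhood of $a_j^t$.

We choose the parameters backward, for $t=T,\dots,1$.
\begin{enumerate}
\item Take a partition $\cK_t$ with small cells, whose boundaries are null for all $a_j^t$. Rounding to $\cK_t$ then changes $a_j^t$ little.
\item Take $\epsilon_t$ so small that every law of $(u_i,e_i)$ within $\epsilon_t$ of the one under $a_j^t$ gives, after rounding and for small $\delta$, a channel in the prescribed neighborhood.
\item Definition~\ref{def:tr} with $\epsilon_t$ gives a module and a neighborhood $U$ of $c_j^{t-1}$. Prescribe neighborhoods of the $a_l^{t-1}$ so small that the corresponding products with $\xi_\rho$ stay in a compact subset of the interior of $U$.
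\end{enumerate}
Then take $L$ large and $\delta$ small. Take $\gamma$ last, as in Lemma~\ref{lem:contig} with a small $\eta$.

Now argue forward in $t$. Suppose that the $\hat a_l^{t-1}$ are in their neighborhoods. Let $c$ be the channel from $u_i$ to $(o_i,z_i^{j,t})$ under the selected kernels. By Lemma~\ref{lem:contig}(a) and \eqref{eq:counts}, it is close to $\xi_\rho*\hat a_{-j}^{t-1}$. So, with high probability, $c'=(1-1/L)c+(1/L)\bot$ lies in $U$.

Fix any $\kappa$ for which this is true. Under $Q_\kappa$, each call receives exactly the priors $Z_{c'}$. Its fold is an independent random subset of the masked nodes. Hence Definition~\ref{def:tr} applies, and $\hat a_j^t$ lies in its neighborhood with $Q_\kappa$-probability tending to one. Lemma~\ref{lem:contig}(b) transfers this to the true law and completes the induction.

By Lemma~\ref{lem:contig}(a), the variables $o,E^{1,T},\dots,E^{k,T}$ are nearly independent given $u$ in the type. So the estimates $\hat P_j$ on $\Xi_0$ are close to the conditional frequencies over all nodes. Outside $\Xi_0$, the empirical law of $(u_i,\hat u_i)$ is therefore close to the law under $\hat a_1^T*\dots*\hat a_k^T$. Removing the sets $R^{j,t}$ changes it by $O(\delta)$. \qed

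\section{Protocols with limited communication}\label{app:lb}

\subsection{Proof of Lemma~\ref{lem:comp}}
The quantity $I(u;\Lambda_s\mid V)$ is the entropy of the revealed labels given $V$ and their positions. The chain rule gives
\begin{equation}\label{eq:pin}
s\sum_iH(u_i\mid V,\Lambda_s)\le I(u;\Lambda_s\mid V)\le s\sum_iH(u_i\mid V).
\end{equation}
The left inequality is the last claim of the lemma. Applying the right one to $(V,M')$ gives, for any $M'$,
\begin{equation}\label{eq:pin2}
\sum_iH(u_i\mid V,M')\ge\frac1s\big[I(u;\Lambda_s\mid V)-I(u;M'\mid V)\big].
\end{equation}

Draw $\ell$ independent samples $u^1,\dots,u^\ell$ from the posterior given $(V,M)$. Let $U$ be the array with rows $U_i=(u_i^1,\dots,u_i^\ell)$. Let $\theta$ be its type, and let $\Ent(\theta)$ be the entropy of the probability vector $\theta$. A row takes at most $\sqrt N$ values. With $\beta=\sqrt N\log(N+1)$, there are thus at most $e^\beta$ types, and at least $e^{N\Ent(\theta)-\beta}$ arrays of type $\theta$.

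Let $P_0$ be the law that $U$ would have if the samples were drawn given $V$ alone. Since $(u,V)$ is exchangeable, $P_0$ is invariant under permutations of the rows. Hence $P_0(U)\le e^{-N\Ent(\theta)+\beta}$. Also $H(U\mid M)\le\ell H(u\mid M)$. Therefore
\begin{equation}\label{eq:rep}
N\,\E\Ent(\theta)-\beta-\ell H(u\mid M)\le \mathrm{KL}\big(P_{U,M}\,\|\,P_0\otimes P_M\big)\le I(V;M)+\ell I(u;M\mid V).
\end{equation}
The second inequality is data processing: its right side is the same divergence with $V$ included in both laws.

It remains to bound $\E\Ent(\theta)$ from below. Let $n=\lceil N^{3/4}\rceil$ and take independent uniform nodes $i_0,\dots,i_n$. Given $\theta$, their rows are i.i.d.\ with law $\theta$. The successive gains of information about $\theta$ from these rows are nonincreasing and sum to at most $\beta$. So
\[
\E\Ent(\theta)=H(U_{i_0}\mid\theta)\ge H(U_{i_0}\mid U_{i_1},\dots,U_{i_n})-\frac\beta n\ge\frac\ell N\sum_iH(u_i\mid V,M')-\frac\beta n ,
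\]
where $M'=(M,(i_m,u_{i_m})_{1\le m\le n})$. In the last step we conditioned on $V$, $M$ and the nodes, which makes the $\ell$ samples independent.

We have $I(u;M'\mid V)\le I(u;M\mid V)+n\log r$ and $I(V;M)\le H(M)$. Combining these bounds with \eqref{eq:pin2} and \eqref{eq:rep} proves the lemma. \qed

\subsection{Two inequalities for transcripts}
We may fix the randomness of the protocol that we want to bound. Let $M_t^j$ be the message of party $j$ in round $t$, and let $\Pi_t$ be the first $t$ rounds.

Let $W$ be the transcript of a second protocol on the same data. It includes the revealed labels, and possibly public coins and further randomly revealed labels. We count the private coins of party $j$ as part of $Y^j$.

\begin{lemma}\label{lem:rect}
If $X_j$ is a function of $(Y^j,W)$ for each $j$, then
\begin{align}
I(u;\Pi_t\mid Y^j,W)&\le I(u;\Pi_t\mid W),\label{eq:int}\\
I(u;\Pi_t\mid W,X_1,\dots,X_k)&\le\sum_jI(u;\Pi_{t-1},M_t^j\mid W,X_j).\label{eq:add}
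\end{align}
\end{lemma}

\begin{proof}
Fixing $W$ and an initial segment of $\Pi_t$ constrains each $Y^j$ separately. So the sources remain independent given these and $u$. Expand the left sides by the chain rule, one message at a time, and use \eqref{eq:ci}.

In \eqref{eq:int}, the messages of party $j$ contribute zero. In the other terms, $Y^j$ can be dropped from the conditioning. In \eqref{eq:add}, the term of $M_s^j$ is at most $I(u;M_s^j\mid W,X_j,\Pi_{s-1})$. The sum of these terms over $s\le t$ is at most the $j$-th term on the right.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lb}}\label{app:lb3}
Run Algorithm~\ref{algo} alongside the protocol. Let $W_t$ consist of the revealed labels, the splitting of $\Xi$, the arrays $E$ up to round $t$, and the arrays $z$ up to round $\min(t+1,T)$. The arrays $z^{j,t+1}$ are drawn with fresh public coins from the rest of $W_t$, so they add no information. The whole run of the algorithm is exchangeable.

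We let the precision of the algorithm improve slowly with $N$. By a diagonal argument we can arrange three things.
\begin{itemize}
\item All errors in appendix~\ref{app:se} tend to zero, and $\delta\sum_t\log|\cK_t|\to0$.
\item The constant $C$ and the numbers of kernels and of types are $e^{o(\sqrt N)}$.
\item The alphabets have size $O(\log N)$, so $H(W_T)=o(N\log N)$.
\end{itemize}

Let $b_j^t$ be the channel from $u_i$ to the whole history $E_i^{j,\le t}$ defined by their type. We prove by induction that
\begin{equation}\label{eq:ind}
I(u;\Pi_t\mid W_t)=o(N),\qquad b_j^t\to a_j^t\ \text{ in probability}.
\end{equation}
This is trivial for $t=0$. Assume it for $t-1$. Fix $j$, and put $c=c_j^{t-1}$, $a=a_j^t$ and $V=(Y^j,o,z^{j,\le t})$.

\paragraph{Step 1: $V$ is equivalent to independent side information.}
Let $c_\kappa$ be the channel from $u_i$ to $(o_i,z_i^{j,\le t})$ under the selected kernels. By \eqref{eq:ind}, Lemma~\ref{lem:contig}(a) and \eqref{eq:counts}, $c_\kappa\to c$ in probability.

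Condition on $\mathcal A$ and on the selection of $\kappa$, an event of probability $\pi_\kappa$, say. By Lemma~\ref{lem:contig}(b), the conditional law of the record has relative entropy at most $\log(C/\pi_\kappa)$ with respect to $Q_\kappa$. The average of this bound over $\kapp{}$ is $o(N)$.

Marton's inequality \cite{Ma} says that a law with relative entropy $D$ with respect to a product of $N$ factors can be coupled to that product with at most $\sqrt{ND/2}$ expected disagreements. We apply it given $(u,Y^j,\kappa)$. After $o(N)$ rows are changed, the rows $(o_i,z_i^{j,\le t})$ are exactly independent outputs of $c_\kappa$.

Changing these rows, revealing $\kappa$ and discarding the complement of $\mathcal A$ alter conditional entropies of $u$ by $o(N)$. So does replacing $c_\kappa$ by $c$, by equicontinuity. Hence, for each fixed $s\in[0,1]$,
\begin{equation}\label{eq:V}
H(u\mid V,\Lambda_s)=NH_j(\xi_s*c)+o(N).
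\end{equation}
The variable $V$ determines $E^{j,<t}$ once the kernels are known. Outside the sets $R$, every entry of $W_{t-1}$ is made of entries of $o$, $z^{j,\le t}$ and $E^{j,<t}$. Therefore
\begin{equation}\label{eq:W}
H(W_{t-1}\mid V)=o(N).
\end{equation}

\paragraph{Step 2: the message of party $j$ adds nothing.}
Let $M=(W_{t-1},E^{j,t},\Pi_{t-1},M_t^j)$. Then $H(M)=o(N\log N)$. By \eqref{eq:W}, \eqref{eq:int} and \eqref{eq:ind}, we have $I(u;M\mid V)=o(N)$. Lemma~\ref{lem:comp}, \eqref{eq:V} and \eqref{eq:pin} give
\[
\frac1NH(u\mid M)\ge\frac{H_j(c)-H_j(\xi_s*c)}s-o(1)\ge H(u_1\mid Y^j,Z_{\xi_s*c})-o(1).
\]
Letting $s\downarrow0$ and using \eqref{eq:opt}, we get $H(u\mid M)\ge Nh(c*a)-o(N)$.

In the other direction, count the labelings that have a given joint type with $(o,z^{j,t},E^{j,\le t})$. With Lemma~\ref{lem:contig}(a), this gives
\[
H(u\mid M)\le H(u\mid W_{t-1},E^{j,t})\le N\,\E h(c*b_j^t)+o(N)\le Nh(c*a)+o(N).
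\]
The last inequality holds because $b_j^t\succeq\hat a_j^t$ and $\hat a_j^t\to a$.

So all these inequalities are equalities up to $o(N)$. The first one gives
\[
I(u;\Pi_{t-1},M_t^j\mid W_{t-1},E^{j,t})=o(N).
\]
By \eqref{eq:add}, this proves the first part of \eqref{eq:ind} for $t$. The last one shows that every limit in law $b$ of $b_j^t$ satisfies $b\succeq a$ and $h(c*b)=h(c*a)$ almost surely. By \eqref{eq:cancel}, $b=a$. This proves the second part.

\paragraph{Step 3: accuracy.}
By exchangeability, $u$ is uniform given the arrays $o,E$ and its joint type with them. The rest of $W_T$ has entropy $o(N)$ given these arrays. So Lemma~\ref{lem:contig}(a) and \eqref{eq:ind} give $H(u\mid W_T)=Nh(\xi_\rho*a_*^T)+o(N)$. Hence
\[
\sum_iH(u_i\mid W_T,\Pi_T)\ge H(u\mid W_T,\Pi_T)=Nh(\xi_\rho*a_*^T)+o(N).
\]
The posterior of $u_i$ given only $(o_i,E_i^{1,T},\dots,E_i^{k,T})$ has a law that tends to $\xi_\rho*a_*^T$. By Pinsker's inequality, the posterior given $(W_T,\Pi_T)$ differs from it by $o(1)$ on average over $i$.

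The expected fraction of all nodes classified correctly is thus at most $\rho+(1-\rho)\acc(a_*^T)+o(1)$. The revealed nodes can always be classified correctly, so the theorem follows. \qed

\subsection{Proof of Theorem~\ref{thm:free}}
Put $\epsilon'=\epsilon/(T+1)$, and let $s_1,\dots,s_{T+1}$ be small constants. We construct an exchangeable transcript $W_t$, starting from the revealed labels $W_0$. Write $\delta_t=I(u;\Pi_t\mid W_t)/N$, so that $\delta_0=0$.

Before round $t$, consider
\[
G_j(\sigma)=\frac1N\sum_iH(u_i\mid Y^j,W_{t-1},\Lambda_\sigma).
\]
These functions are nonincreasing and bounded by $\log r$. So some multiple $\sigma\le\epsilon'$ of $s_t$ satisfies
\[
\sum_j[G_j(\sigma)-G_j(\sigma+s_t)]\le s_tk\log r/\epsilon'.
\]
Reveal $\Lambda_\sigma$ and put $W'=(W_{t-1},\Lambda_\sigma)$. By \eqref{eq:ci}, $I(u;\Pi_{t-1}\mid W')\le N\delta_{t-1}$.

Party $j$ now posts the list $X_j$ of its marginals given $(Y^j,W')$. Since entropy is uniformly continuous on $\Delta$, a fixed rounding ensures that
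\[
H(u\mid W',X_j)\le NG_j(\sigma)+Ns_t .
\]
Apply Lemma~\ref{lem:comp} with $V=(Y^j,W')$ and $M=(W',X_j,\Pi_{t-1},M_t^j)$. By \eqref{eq:int},
\[
H(u\mid M)\ge NG_j(\sigma+s_t)-(1+1/s_t)N\delta_{t-1}-o(N).
\]
Put $W_t=(W',X_1,\dots,X_k)$. Then \eqref{eq:add} gives $\delta_t\le C(s_t+\delta_{t-1}/s_t)+o(1)$, where $C$ depends only on $k,r,\epsilon'$.

After round $T$, choose $\sigma$ in the same way for the function $\frac1N\sum_iH(u_i\mid W_T,\Lambda_\sigma)$, with step $s_{T+1}$. Predict by the Bayes rule given $W'=(W_T,\Lambda_\sigma)$. By \eqref{eq:pin} and \eqref{eq:pin2},
\[
\frac1N\sum_iI(u_i;\Pi_T\mid W')\le Cs_{T+1}+\delta_T/s_{T+1}.
\]
Choose $s_{T+1},s_T,\dots,s_1$ in this order, each sufficiently small. The right side is then as small as we wish, up to $o(1)$, and Pinsker's inequality finishes the proof. The construction does not depend on $\Pi$. \qed

\section{Free entropy and Bayes-optimality}\label{app:bayes}

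We prove Theorem~\ref{thm:bayes}. Let $a(\varrho)$ be the fixed point at label rate $\varrho$. By monotonicity and continuity, it is the limit of \eqref{eq:se}. It is nondecreasing in $\varrho$, and right-continuous by uniqueness. Define the Bethe entropy
\[
S(\varrho)=\sum_jH_j\big(\xi_\varrho*a_{-j}(\varrho)\big)-(k-1)\,h\big(\xi_\varrho*a_*(\varrho)\big),
\]
and let $F=\frac1NH(u\mid Y^1,\dots,Y^k,\Xi,u_\Xi)$. We will show that
\begin{equation}\label{eq:sand}
F\ge S(\rho)-o(1)\ge\int_\rho^1h(a_*(\varrho))\,\mathrm d\varrho-o(1).
\end{equation}

\paragraph{The first inequality.}
Take $W=W_{T-1}$ from appendix~\ref{app:lb3}. It is computed from the data and independent coins, and the sources are independent given $(u,W)$. So \eqref{eq:ci} gives
\[
NF=H(u\mid Y^1,\dots,Y^k,W)\ge\sum_jH(u\mid Y^j,W)-(k-1)H(u\mid W).
\]
By \eqref{eq:V} and \eqref{eq:W}, $H(u\mid Y^j,W)=NH_j(c_j^{T-1})+o(N)$. As in Step 3, $H(u\mid W)=Nh(\xi_\rho*a_*^{T-1})+o(N)$. Now let $T\to\infty$ and use equicontinuity.

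\paragraph{The second inequality.}
Let $c$ be nondegenerate and in the domain of $\Psi_j$. Let $b_N$ be the law of the posterior of $u_1$ given $Y^j$ and the entries of $Z_c$ at the other nodes.

One can degrade $c$ to a nearby finitely supported channel with an atom at $p$, mask node 1, and run a module. So every limit point $b$ of $b_N$ satisfies $b\succeq\Psi_j(c)$. By \eqref{eq:opt}, $h(c*b)\ge h(c*\Psi_j(c))$. Thus \eqref{eq:cancel} gives $b_N\to\Psi_j(c)$.

For $c'\preceq c$, replace $c$ by $c'$ one node at a time and use \eqref{eq:sub}. This gives
\begin{equation}\label{eq:grad}
H_j(c')-H_j(c)\ge h(\Psi_j(c)*c')-h(\Psi_j(c)*c)-o(1).
\end{equation}

Fix $\rho\le\varrho<\varrho'<1$. Treat the labels as an additional source $j=0$, with $\Psi_0\equiv\xi_\varrho$ and $H_0(c)=h(\xi_\varrho*c)$. For $a=(a_0,\dots,a_k)$, with products over $0,\dots,k$, put
\[
\tilde S(a)=\sum_{j=0}^kH_j(a_{-j})-k\,h(a_*).
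\]
Suppose that $a'_j=\Psi_j(a_{-j})\preceq a_j$ for all $j$. Then \eqref{eq:grad} gives
\[
\tilde S(a')-\tilde S(a)\ge\big[h(a'_*)-h(a_*)\big]-\sum_j\big[h(a'_j*a_{-j})-h(a_*)\big]-o(1)\ge-o(1).
\]
The last step follows by degrading the coordinates one at a time and using \eqref{eq:sub}.

Start this iteration from $(\xi_{\varrho'},a(\varrho'))$. It is decreasing, so by uniqueness it converges to $(\xi_\varrho,a(\varrho))$. Compare the values of $\tilde S$ at the two ends, using equicontinuity for the limit. We obtain
\[
S(\varrho)\ge S(\varrho')+(\varrho'-\varrho)\,h(a_*(\varrho'))-o(1).
\]
Sum over a fine partition of $[\rho,1)$ and use $|S(\varrho')|\le k(1-\varrho')\log r$. This proves \eqref{eq:sand}.

\paragraph{The marginals.}
Let $g_N(\varrho)$ be the entropy of $u_1$ given all sources and the labels of the other nodes, revealed at rate $\varrho$. It is nonincreasing in $\varrho$, and $F=\int_\rho^1g_N$. Theorem~\ref{thm:se} gives $\limsup_N g_N(\varrho)\le h(a_*(\varrho))$. Together with \eqref{eq:sand}, this forces $g_N\to h(a_*(\cdot))$ in $L^1$. By monotonicity and right-continuity, $g_N(\rho)\to h(a_*(\rho))$.

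Let $m_1$ be the Bayes marginal of a test node. Take any limit in law of $(u_1,\hat u_1,m_1)$, as $N\to\infty$ and then as the precision and $T$ increase. In the limit, $\mathbb P(u_1=\cdot\mid m_1,\hat u_1)=m_1$. By Theorem~\ref{thm:se}, $\mathbb P(u_1=\cdot\mid\hat u_1)=\hat u_1$, and $\hat u_1$ has law $a_*(\rho)$. Thus $\hat u_1=\E[m_1\mid\hat u_1]$, and the two vectors have the same mean entropy. Strict concavity gives $m_1=\hat u_1$. \qed

\section{The balanced CSBM}\label{app:csbm}

We prove Corollary~\ref{cor}, with $\cC$ the symmetric channels. Write $m=q(+)-q(-)$ and $\mathfrak m(c)=\int m^2\,\mathrm dc$. For $\theta\in[0,1]$, let $\theta c$ be the law of $\theta m$. The stringy tree lemma (\cite{EKPS}, see \cite[Theorem 8]{YP}) states that
\begin{equation}\label{eq:stl}
\theta(a*b)\preceq\theta a*\theta b .
\end{equation}
For each source we construct a transfer map with the properties required in Theorem~\ref{thm:bayes}, and with
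\begin{equation}\label{eq:scale}
\Psi(\theta c)\succeq\theta\Psi(c).
\end{equation}

\paragraph{The graph.}
Let $\mathcal Q(b)$ be the product of a Poisson$(d)$ number of copies of $(|\lambda|/\sqrt d)\,b$. Put
\begin{equation}\label{eq:graph}
\Psi(c)=\lim_ne_n,\qquad e_0=\bot,\quad e_{n+1}=\mathcal Q(c*e_n).
\end{equation}
By local weak convergence, the output of depth-$n$ BP has a limiting empirical law. This law is continuous in the channel of the priors, and equals $e_n$ at symmetric channels. So $\Psi$ is a transfer map. Its values have mass at least $e^{-d}$ at $p$. Induction with \eqref{eq:stl} gives \eqref{eq:scale}.

For symmetric $c\ne\bot$, \cite[Theorem 1]{YP} shows that the iterates $e_n^\top$ started from $\top$ have the same limit. So $\Psi$ is both an increasing and a decreasing limit of continuous monotone maps. It is therefore continuous and monotone.

Finally, reveal all labels at distance at least $n$ from node 1. The non-edges then contribute a factor $1+o_P(1)$ to the posterior of the remaining labels, which converges to the posterior on the tree. So the left side of \eqref{eq:opt} is at least $h(c*e_n^\top)$ for every $n$. This proves optimality.

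\paragraph{The features.}
Let $G_s$ be the channel $x\mapsto\sqrt s\,x+\mathcal N(0,1)$. Consider the iteration, started from $m_v=0$,
\begin{equation}\label{eq:feat}
m_u\leftarrow\mathfrak m(c*G_{\mu m_v/\alpha}),\qquad m_v\leftarrow\frac{\mu m_u}{1+\mu m_u},\qquad\text{and put }\ \Psi(c)=G_{s},\ \ s=\lim\frac{\mu m_v}\alpha .
\end{equation}
This is the state evolution of AMP with node-dependent priors \cite{BM,BMN}. After a fixed number of steps, the AMP field at a node is asymptotically an output of $G_{\mu m_v/\alpha}$, independent of the node's prior given its label. The estimates of $u$ and $v$ have overlaps and squared norms $m_u$ and $m_v$ per coordinate. These quantities are continuous in the channel. So $\Psi$ is a monotone transfer map with nondegenerate values.

Write $G_s$ as a product of many weak Gaussian channels. Then \eqref{eq:stl} and the central limit theorem give $\theta G_s\preceq G_{\theta^2s}$. Hence
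\[
\mathfrak m(\theta c*G_{\theta^2s})\ge\theta^2\,\mathfrak m(c*G_s).
\]
By induction this implies \eqref{eq:scale}. Since $\theta c\preceq c$, it also shows that $\mathfrak m(c*G_s)/s$ is nonincreasing in $s$. For $c\ne\bot$, the ratio of the updated value of $s$ to $s$ is therefore strictly decreasing. So \eqref{eq:feat} has a unique fixed point, which is continuous and monotone in $(\mu,c)$.

For optimality we follow \cite{DAM}. Let $J_N(\mu)=\frac1NI(u,v;B\mid Z_c)$, and evaluate at the fixed point
\[
J(\mu)=h(c)-h(c*G_{\mu m_v/\alpha})+\frac1{2\alpha}\Big[\log(1+\mu m_u)+\mu(1-m_u)(1-m_v)\Big].
\]
This expression is stationary in $(m_u,m_v)$, so $J'=(1-m_um_v)/(2\alpha)$. The I--MMSE formula and the AMP estimate of $vu^{\mathsf T}$ give $\limsup_NJ_N'\le J'$. Also $J_N(0)=J(0)=0$. On the other hand,
\[
J_N=h(c)-H_j(c)+\frac{\log(1+\mu)}{2\alpha}+o(1),
\]
and AMP gives $H_j(c)\le h(c*G_s)+o(1)$. Thus $\limsup_N(J-J_N)\le(1-m_u)/(2\alpha m_u)$, which vanishes as $\mu\to\infty$. It follows that $J_N\to J$ for every $\mu$.

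Apply this to $\xi_\sigma*c$. By stationarity, the limit of the convex function $\sigma\mapsto H_j(\xi_\sigma*c)$ has derivative $-h(c*\Psi(\xi_\sigma*c))$. At finite $N$, the derivative is $-H(u_1\mid B,Z_{\xi_\sigma*c})/(1-\sigma)$. Convergence of the derivatives gives \eqref{eq:opt}.

\paragraph{Uniqueness.}
We use a comparison in the spirit of \cite{YP}. For $\theta'=\varrho+(1-\varrho)\theta$ and symmetric $b$,
\begin{equation}\label{eq:gain}
\xi_\varrho*\theta b\succeq\theta'(\xi_\varrho*b).
\end{equation}
To see this, compare the means of $(|m|-y)_+$, which determine the order on symmetric channels. For $y\ge\theta'$ the right side gives zero. For $y<\theta'$ the left side exceeds the right by at least $\varrho(1-\theta')-(1-\varrho)(\theta'-\theta)=0$.

Let $a$ be any symmetric fixed point at rate $\varrho$, and put $\theta_t=1-(1-\varrho)^t$. Induction with \eqref{eq:scale}, \eqref{eq:stl} and \eqref{eq:gain} shows that the iterates of \eqref{eq:se} at rate $\varrho$ satisfy $c_j^t\succeq\theta_t(\xi_\varrho*a_{-j})$. So their limit dominates $a$. This limit is also the least fixed point, and therefore equals $a$. \qed

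\end{document}
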